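# Biases in estimates of total air pollution damage: sharp limits on inflation by measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several correlated pollutants are measured with error, linear regression attenuates the coefficients of the harmful ones and assigns part of their damage to the others. Many policy questions depend on the sum of the standardized coefficients, and it is not clear how the two biases combine in that sum. In this paper, we determine the worst case when no pollutant is beneficial, the partial correlations between pollutants are nonnegative, and the errors are classical and uncorrelated. With at most three pollutants, the total damage is never overstated. With $d\ge4$ pollutants it can be overstated by a factor of up to $(d-1)/(2\sqrt{d-2})$, which is $5/4$ for six pollutants. We find the exact range of the factor for every $d$ and every lower bound $\lambda$ on the reliability of the proxies. When each pollutant is partially correlated with at most $\Delta$ others, there is a phase transition. The worst factor is bounded in $d$ if $\Delta(1-\lambda)<2$, has order $\sqrt{\log d}$ if $\Delta(1-\lambda)=2$, and has order $d^\gamma$ otherwise. We give the best bound and the exponent $\gamma$ explicitly. If only the ordinary pairwise correlations are assumed positive, no bound exists even for four pollutants.

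## 1. Introduction

A restriction on emissions usually lowers the concentrations of several air pollutants together. Its benefit to crop yields or human health therefore depends on a sum of regression coefficients. The same quantity is central in the epidemiology of mixtures. In a linear additive model, the mixture effect targeted by weighted quantile sum regression and by quantile g-computation is the sum of the coefficients of exposures placed on a common scale (Keil et al., 2020).

The concentrations in these regressions are typically error-prone proxies. It is well established that the errors can transfer an effect from a poorly measured pollutant to a correlated one (Zidek et al., 1996; Zeger et al., 2000; Evangelopoulos et al., 2021). Kluger, Lobell and Owen (2023), hereafter KLO, identified assumptions that fix the direction of the transfer. Under these assumptions, the measurement error bias (MEB) of each coefficient has an attenuation term, which understates damage, and a nonpositive term inherited from the other pollutants, which overstates it.

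In this paper, we ask what happens when these terms are added over the pollutants. Does measurement error only lose and relabel damage, or can it create damage, and if so, how much? We show that it can create damage only when there are at least four pollutants, and we find the largest possible amount. For example, with six pollutants and proxies of reliability at least $0.8$, the estimated total converges to between $80\%$ and $111.25\%$ of the true total, and both ends are attained. The bounds do not involve the sizes of the correlations between pollutants. This is useful because, as KLO document, monitors for different pollutants are often not co-located. We also show that a sparse dependence structure keeps the inflation bounded for arbitrarily many exposures exactly when the reliability exceeds an explicit threshold.

Some aggregate attenuation results are known. With two regressors, attenuation of the sum can be read from the classical bias formulas (see, for example, Griliches, 1986). Lubotsky and Wittenberg (2006) regress an outcome on several proxies for one latent variable and show that the sum of the coefficients, weighted by the loadings of the proxies, is attenuated. In our setting those weights would depend on which pollutant is harmful. For many mismeasured regressors, Abel (2018) separates the bias into attenuation and weight shifting, and Klepper and Leamer (1984) bound the coefficients using reverse regressions. The ellipsoid bound of Chamberlain and Leamer (1976) applies to our problem (Proposition 1), but for six pollutants it only places the factor between $-0.73$ and $1.73$. To our knowledge, the exact range in Theorem 1 and the phase transition in Theorem 2 are new.

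Section 2 gives the notation and a formula for the bias of the total. Section 3 states the assumptions and the two main theorems. Section 4 examines what remains when the assumptions are weakened, and Section 5 discusses limitations and implications. Longer proofs are in Appendices A–D.

## 2. Setup, notation and a formula for the total

Let $Y$ be the outcome, $Z$ a vector of error-free controls, $X\in\mathbb R^d$ the pollutant concentrations, and $W=X+E$ their proxies. A perfectly measured pollutant is an entry of $X$ whose error is zero. Let $\beta$ be the coefficient vector of $X$ in the population least squares regression of $Y$ on $(1,Z,X)$. As in KLO, all biases are large sample limits. We use these regularity conditions throughout:

(i) The first and second sample moments of $(Y,Z,X,W)$ converge in probability to their population values.

(ii) The error $E$ is uncorrelated with $(Y,Z,X)$. Its covariance matrix is denoted by $\Sigma_E$.

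(iii) The covariance matrix of $(Z,X)$ is positive definite.

Let $R$ be the covariance matrix of $X$ after linear adjustment for $Z$. We measure each pollutant in units of its adjusted standard deviation, so that $R_{jj}=1$. Write

$$K\equiv R^{-1},\qquad \Omega\equiv(R+\Sigma_E)^{-1},\qquad a_j\equiv[\Sigma_E]_{jj},\qquad \lambda_j\equiv\frac1{1+a_j}.$$

The *reliability* $\lambda_j$ is the squared correlation between pollutant $j$ and its proxy after adjustment for $Z$.

After this adjustment, $W$ has covariance matrix $R+\Sigma_E$ and has covariance $R\beta$ with $Y$. The least squares coefficients of $W$ in the regression of $Y$ on $(1,Z,W)$ therefore converge to $b\equiv\Omega R\beta$.

With $\mathbf 1$ denoting a vector of ones, the *total effect* $\mathbf 1^{\mathsf T}\beta$ corresponds to raising every pollutant by one standard deviation. We study the *inflation factor*

$$\mathcal I\equiv\frac{\mathbf 1^{\mathsf T}b}{\mathbf 1^{\mathsf T}\beta}=\frac{\sum_k h_k\beta_k}{\sum_k\beta_k},\qquad\text{where } h\equiv R\Omega\mathbf 1. \tag{1}$$

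Here $h_k$ is the total damage reported per unit of damage done by pollutant $k$. The vector $h$ is the unique solution of

$$h+\Sigma_EKh=\mathbf 1. \tag{2}$$

## 3. Theoretical investigation of the inflation factor

We work under the three assumptions that KLO use to sign the MEB of individual coefficients.

(I) *No Benefit Assumption:* $\beta_j\le0$ for all $j$. We exclude $\beta=0$, for which $b=0$.

(II) *Partial $\mathrm{PC}_+$ Assumption:* Every two pollutants have a nonnegative partial correlation given $Z$ and the other pollutants. Equivalently, $K_{ij}\le0$ for $i\ne j$.

(III) *Classical, Uncorrelated Measurement Error (CUME) Assumption:* $\Sigma_E=\operatorname{diag}(a_1,\dots,a_d)$.

Unlike KLO, we allow partial correlations to be zero. For Gaussian vectors, Assumption (II) is multivariate total positivity of order two (Karlin and Rinott, 1983). It holds, for example, when the adjusted pollutants load nonnegatively on one common source and are otherwise uncorrelated.

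Under the No Benefit Assumption, (1) is a weighted average of the $h_k$, and it equals $h_k$ when pollutant $k$ is the only harmful one. Bounding $\mathcal I$ is thus the same as bounding the entries of $h$.

### 3.1. A sharp guarantee for any number of pollutants

For $\lambda\in[0,1]$ define

$$\kappa(d,\lambda)\equiv\frac12\Big(\theta+\frac1\theta\Big),\qquad\text{where }\ \theta\equiv\begin{cases}1,&d\le3,\\ \lambda+\sqrt{(1-\lambda)(d-2-\lambda)},&d\ge4.\end{cases} \tag{3}$$

**Theorem 1.** *Suppose that the No Benefit, Partial $\mathrm{PC}_+$ and CUME Assumptions hold, and that $\lambda_j\ge\lambda$ for all $j$. Then*

$$\lambda\le\mathcal I\le\kappa(d,\lambda).$$

*For every $d$, both bounds are attained when $\lambda>0$ and are approached when $\lambda=0$. The same inequalities hold for $\delta^{\mathsf T}b/\delta^{\mathsf T}\beta$ whenever $1\le\delta_j\le\sqrt{1+a_j}$ for all $j$.*

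*Proof.* See Appendix B. ∎

Taking $\delta_j=\sqrt{1+a_j}$ covers an investigator who standardizes by the adjusted standard deviations of the proxies, which are observable. Table 1 gives some values of the upper bound.

**Table 1.** The largest possible inflation factor $\kappa(d,\lambda)$, to two decimal places.

| Reliability | $d\le3$ | $d=4$ | $d=6$ | $d=10$ | $d=100$ |
|---|---|---|---|---|---|
| At least 0.8 | 1 | 1.03 | 1.11 | 1.25 | 2.70 |
| At least 0.5 | 1 | 1.05 | 1.19 | 1.42 | 3.81 |
| Unrestricted | 1 | 1.06 | 1.25 | 1.59 | 5.00 |

In the worst case, one harmful pollutant has reliability $\lambda$. The others are harmless and perfectly measured, each has correlation $1/\theta$ with the harmful one, and they are uncorrelated given it. For $d=6$ and $\lambda\to0$ this correlation tends to $1/2$, and each of the five harmless pollutants is charged with a quarter of the true damage.

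The lower bound has no analogue for individual coefficients. Suppose that a harmful pollutant with error variance $a>0$ has correlation $\rho$ with a harmless, perfectly measured one. Its coefficient is multiplied by $(1-\rho^2)/(1-\rho^2+a)$, which tends to zero as $\rho\to1$ however small $a$ is.

Theorem 1 also controls omitted variable bias.

**Corollary 1.** *Under Assumptions (I)–(III), suppose that the regression includes the proxies of only $q\ge2$ pollutants. The limiting sum of their coefficients, divided by the total effect of all $d$ pollutants, lies in $[0,\ q/(2\sqrt{q-1})]$. The upper bound is best possible when $d>q$.*

*Proof.* Let $S$ be the included set. By linearity we may assume that a single pollutant $k$ is harmful. Assumption (II) passes to subsets of the pollutants (Appendix A). If $k\in S$, apply Theorem 1 to $S$. If $k\notin S$, apply it to $S\cup\{k\}$ and let $a_k\to\infty$, so that $b_k\to0$ and the other coefficients tend to those of the regression omitting $k$. In both cases the ratio lies between $0$ and $\kappa(q+1,0)=q/(2\sqrt{q-1})$. For sharpness, let the included pollutants be perfectly measured, have correlation $\rho$ with an omitted harmful pollutant, and be uncorrelated given it. The ratio is then $q\rho/(1+(q-1)\rho^2)$, and we let $\rho\uparrow1/\sqrt{q-1}$. ∎

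In particular, the summed coefficients of a two-pollutant model never overstate the damage from the whole mixture, however many pollutants were left out.

**Corollary 2.** *In the setting of Theorem 1, let $\delta$ be any vector of positive changes in concentration, and let $r=\max_j\delta_j/\min_j\delta_j$. Then $\lambda/r\le\delta^{\mathsf T}b/\delta^{\mathsf T}\beta\le r\,\kappa(d,\lambda)$.*

*Proof.* The off-diagonal entries of $\Omega$ are nonpositive and $a_j\Omega_{jj}\le1$ (Appendix A). Thus $\Omega R=I-\Omega\Sigma_E$ has nonnegative entries, and $b\le0$ entrywise. Now compare $\delta^{\mathsf T}b$ with $\mathbf 1^{\mathsf T}b$, and $\delta^{\mathsf T}\beta$ with $\mathbf 1^{\mathsf T}\beta$. ∎

### 3.2. A phase transition for sparse partial correlations

For fixed $\lambda<1$, the bound $\kappa(d,\lambda)$ grows like $\sqrt d$. This matters when the regressors are many chemical species, or a few pollutants at many time lags. The worst case above, however, needs one pollutant that is directly linked to all the others.

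Define the *partial correlation graph* by joining $i\neq j$ when $K_{ij}\ne0$. Let $\kappa_\Delta(d,\lambda)$ be the supremum of $\mathcal I$ over the models in Theorem 1 whose graph has maximum degree at most $\Delta$. We write $\asymp$ when the ratio of two quantities is bounded above and below, for all $d\ge2$, by positive constants depending only on $\Delta$ and $\lambda$.

**Theorem 2.** *Fix an integer $\Delta\ge2$ and $\lambda\in(0,1)$.*

*(a) If $\Delta(1-\lambda)<2$, then for every $d$,*

$$\kappa_\Delta(d,\lambda)\le\frac{2\lambda}{2-\Delta(1-\lambda)},$$

*and $\kappa_\Delta(d,\lambda)$ converges to this bound as $d\to\infty$.*

*(b) If $\Delta(1-\lambda)=2$, then $\kappa_\Delta(d,\lambda)\asymp\sqrt{\log d}$.*

*(c) If $\Delta(1-\lambda)>2$, then $\kappa_\Delta(d,\lambda)\asymp d^{\gamma}$, where $\gamma$ is the unique solution in $(0,1/2)$ of*

$$(\Delta-1)^{\gamma}+(\Delta-1)^{1-\gamma}=\frac{2\sqrt{\Delta(1-\lambda)-1}}{1-\lambda}. \tag{4}$$

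*Proof.* See Appendix C. ∎

The critical reliability is $1-2/\Delta$. With $\Delta=3$ and $\lambda=0.8$, the total is inflated by a factor of at most $8/7$, whatever the number of pollutants. With $\Delta=10$ and $\lambda=0.5$, the worst factor grows like $d^\gamma$ with $\gamma\approx0.138$. Informally, a poorly measured pollutant passes its damage to its neighbors, which pass some of it on in turn. Below the critical reliability, the gains from these successive transfers can compound.

The lower bounds in Theorem 2 come from regular trees. The main work is to show that graphs with cycles or unequal correlations cannot give a larger order of growth. For this we extend an elementary counting inequality for forests to every matrix satisfying Assumption (II) (Lemma 2).

**Corollary 3.** *Under Assumptions (I)–(III), if every component of the partial correlation graph is a path or a cycle, then $\min_j\lambda_j\le\mathcal I\le1$.*

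*Proof.* Use Theorem 1 for the lower bound and Theorem 2(a) with $\Delta=2$ for the upper bound. ∎

Corollary 3 covers distributed lag models in which the adjusted exposures follow a stationary first order autoregression with positive coefficient. The cumulative effect is then estimated conservatively, even if the error variance differs from lag to lag.

## 4. Investigation of the inflation factor under weaker assumptions

We first allow the errors to be correlated across pollutants, as they may be when the proxies share inputs. The following is an application of the ellipsoid bound for matrix weighted averages of Chamberlain and Leamer (1976).

**Proposition 1.** *Under the No Benefit Assumption, for any $R$ and $\Sigma_E$,*

$$\big|\mathcal I-\tfrac12\big|\le\tfrac12\sqrt{\mathbf 1^{\mathsf T}K\mathbf 1}.$$

*For each $R$ with $d\ge2$, both ends are approached as $\Sigma_E$ and $\beta$ vary. Under the Partial $\mathrm{PC}_+$ Assumption, $\mathbf 1^{\mathsf T}K\mathbf 1\le d$, with equality for $R=I$.*

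*Proof.* See Appendix D. ∎

Correlated errors can thus reverse the sign of the total, but Assumption (II) still limits its size. We next keep the CUME Assumption and ask only that the ordinary correlations be positive. KLO found by simulation that their conclusions about signs still tend to hold under that condition. No worst case guarantee for the total survives.

**Proposition 2.** *Fix $d\ge4$ and $\lambda<1$. Over models that satisfy the No Benefit and CUME Assumptions and have all $\lambda_j\ge\lambda$ and all $R_{ij}>0$, the factor $\mathcal I$ is unbounded both above and below.*

*Proof.* See Appendix D. ∎

## 5. Discussion

Our results have several limitations. First, they describe worst cases in large samples, and we have not studied how close real datasets come to them. Second, the Partial $\mathrm{PC}_+$ Assumption is restrictive. Although it holds in common source and autoregressive models, it held for only 4 of the million random covariance matrices simulated by KLO. Proposition 2 shows that positive pairwise correlations are no substitute for it. Third, errors in modelled or satellite-based concentrations need not be classical. Fourth, we standardize linearly, so our theorems do not directly cover exposures that have been replaced by quantile scores.

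Where the assumptions are credible, the total is much better protected than its parts. A harmless pollutant can appear harmful and a harmful one can appear nearly harmless, yet the true total damage lies between $1/\kappa(d,\lambda)$ and $1/\lambda$ times the limit of its estimate. A confidence interval for that limit becomes one for the true damage when its lower end is divided by $\kappa(d,\lambda)$ and its upper end by $\lambda$. The reliabilities can be assessed one pollutant at a time. Using $\kappa(d,0)$ gives a lower confidence bound that needs no validation data at all: with six pollutants, at least four fifths of the limiting estimated damage is real.

## Appendix A: Notation and preliminary facts

We write $e_k$ for the $k$th standard basis vector and $t_+=\max(t,0)$.

**Definition 1.** A symmetric positive definite matrix $C$ is an *inverse M-matrix* if the off-diagonal entries of $C^{-1}$ are nonpositive.

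We use the following standard properties of such a matrix (Johnson, 1982; Johnson and Smith, 2011).

(M1) Its entries are nonnegative, and $C_{jl}C_{ii}\ge C_{ji}C_{il}$ for all $i,j,l$.

(M2) Its principal submatrices are inverse M-matrices, and so is $DCD$ for any positive diagonal $D$.

(M3) If $D$ is a nonnegative diagonal matrix, then $C+D$ is an inverse M-matrix.

Property (M3) is also proved in Theorem 1 of KLO, together with the bound $D_{jj}[(C+D)^{-1}]_{jj}\le1$, which only needs positive definiteness of $C$.

**Lemma 1.** *Let $C$ be an inverse M-matrix with unit diagonal, and let $u_{ij}=-[C^{-1}]_{ij}$ for $i\ne j$. Then*

$$[C^{-1}]_{ii}=1+\sum_{j\ne i}u_{ij}C_{ij}\qquad\text{and}\qquad 0\le u_{ij}\le\frac{C_{ij}}{1-C_{ij}^2}.$$

*Proof.* The first claim is the $(i,i)$ entry of $C^{-1}C=I$. Write $P=[C^{-1}]_{ii}$. The $(i,j)$ entry and (M1) give

$$PC_{ij}=u_{ij}+\sum_{l\ne i,j}u_{il}C_{lj}\ \ge\ u_{ij}+C_{ij}\sum_{l\ne i,j}u_{il}C_{il}=u_{ij}+C_{ij}(P-1-u_{ij}C_{ij}).$$

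Hence $u_{ij}(1-C_{ij}^2)\le C_{ij}$, and $C_{ij}<1$ by positive definiteness. ∎

For $\theta\ge1$, $\kappa=(\theta+1/\theta)/2$ and $0\le\rho<1$, expanding the square shows that

$$\frac{\rho(1-\kappa\rho)}{1-\rho^2}=\frac1{2\theta}\Big(1-\frac{(1-\theta\rho)^2}{1-\rho^2}\Big). \tag{5}$$

Our extremal examples are *tree models*. Given a finite rooted tree and $\rho\in(0,1)$, let the root variable be standard normal. Let each other variable be $\rho$ times its parent plus independent normal noise of variance $1-\rho^2$. Then $R_{ij}=\rho^{\operatorname{dist}(i,j)}$. With $u=\rho/(1-\rho^2)$, the joint density shows that

$$K_{ii}=1+\rho u\deg(i),\qquad K_{ij}=-u\ \text{ on edges},\qquad K_{ij}=0\ \text{ otherwise}. \tag{6}$$

## Appendix B: Proof of Theorem 1

Fix $\delta$ as in the theorem and let $h^\delta=R\Omega\delta=\delta-\Sigma_E\Omega\delta$. The ratio $\delta^{\mathsf T}b/\delta^{\mathsf T}\beta$ is an average of the numbers $h_k^\delta/\delta_k$ with weights proportional to $\delta_k|\beta_k|$. It suffices to bound each of these numbers.

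Fix $k$ and let $\Sigma_0=R+\Sigma_E-a_ke_ke_k^{\mathsf T}$. Its diagonal entries are $1$ at $k$ and $s_j^2\equiv1+a_j$ at $j\ne k$. By (M2) and (M3), its correlation matrix $C$ is an inverse M-matrix. For $j\ne k$ put $r_j=C_{kj}=R_{kj}/s_j$ and $u_j=-[C^{-1}]_{kj}$. All sums below are over $j\ne k$.

By Lemma 1, row $k$ of $\Sigma_0^{-1}$ has diagonal entry $P=1+\sum u_jr_j$ and off-diagonal entries $-u_j/s_j$. By the Sherman–Morrison formula, row $k$ of $\Omega$ is this row divided by $1+a_kP$. Therefore

$$\frac{h_k^\delta}{\delta_k}=\frac{1+a_k\sum u_j\delta_j/(s_j\delta_k)}{1+a_kP}=\frac{\lambda_k+(1-\lambda_k)\sum u_j\delta_j/(s_j\delta_k)}{1+(1-\lambda_k)\sum u_jr_j}. \tag{7}$$

For the lower bound, note that $\delta_j/s_j\ge r_j$ and $1/\delta_k\ge\sqrt{\lambda_k}\ge\lambda_k$. The last numerator in (7) is thus at least $\lambda_k$ times its denominator.

For the upper bound, take $\theta$ and $\kappa$ from (3), and note that $\theta\ge1$. Since $\delta_j/(s_j\delta_k)\le1$, it is enough to show that

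$$\lambda_k+(1-\lambda_k)\sum u_j(1-\kappa r_j)\le\kappa.$$

Each summand is at most $1/(2\theta)$. This is immediate if $1-\kappa r_j\le0$, and otherwise it follows from Lemma 1 and (5). It remains to check that

$$\lambda_k+(1-\lambda_k)\frac{d-1}{2\theta}\le\kappa. \tag{8}$$

For $d\le3$ this holds with $\theta=\kappa=1$. For $d\ge4$, the relation $(\theta-\lambda)^2=(1-\lambda)(d-2-\lambda)$ rearranges to $2\theta\lambda+(1-\lambda)(d-1)=\theta^2+1$. Thus (8) is an equality at $\lambda_k=\lambda$. It also holds at $\lambda_k=1$, so by linearity it holds on $[\lambda,1]$.

We now show sharpness for $\delta=\mathbf 1$ and $\lambda>0$. The lower bound is attained by $R=I$ with every $\lambda_j=\lambda$. If $d\le3$ or $\lambda=1$, the upper bound is attained by $\Sigma_E=0$. Otherwise $\theta>1$, and we take the tree model on a star with center $k$ and $\rho=1/\theta$. Set $\lambda_k=\lambda$, $a_j=0$ for $j\ne k$, and $\beta=-e_k$. Then $C=R$, $r_j=\rho$ and $u_j=\rho/(1-\rho^2)$, so every step of the upper bound is an equality. The case $\lambda=0$ follows by letting $\lambda\downarrow0$. ∎

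## Appendix C: Proof of Theorem 2

Throughout this appendix,

$$n\equiv\Delta-1,\qquad\tau\equiv\frac{\lambda}{1-\lambda},\qquad c_0\equiv\frac{\Delta-2}2.$$

The reliability condition is $a_i\le1/\tau$. Cases (a), (b) and (c) are $\tau>c_0$, $\tau=c_0$ and $\tau<c_0$, respectively.

Put $u_{ij}=-K_{ij}$. For an edge $e=\{i,j\}$ of the partial correlation graph, define

$$\rho_e\equiv R_{ij},\qquad m_e\equiv u_{ij}(1-\rho_e^2)/\rho_e.$$

By Lemma 1, $\rho_e\in(0,1)$ and $m_e\in(0,1]$.

### C.1. Upper bound in case (a)

Lemma 1 gives

$$[K\mathbf 1]_i=1-\sum_{j\ne i}u_{ij}(1-R_{ij})=1-\sum_{e\ni i}\frac{m_e\rho_e}{1+\rho_e}\ge-c_0. \tag{9}$$

Let $g_i=(h_i-1)_+$. We claim that

$$[Kg]_i+\tau g_i\le c_0\qquad\text{for all }i. \tag{10}$$

If $g_i=0$, then $[Kg]_i\le0\le c_0$. If $g_i>0$, then (2) forces $a_i>0$ and $[Kh]_i=-g_i/a_i\le-\tau g_i$. Moreover, $h\le\mathbf 1+g$ with equality at $i$, and $K$ is nonpositive off the diagonal. Hence $[Kh]_i\ge[K\mathbf 1]_i+[Kg]_i$, and (10) follows from (9).

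At an index $i$ maximizing $g_i$, we have $[Kg]_i\ge g_i[K\mathbf 1]_i\ge-c_0g_i$. Thus $(\tau-c_0)\max_i g_i\le c_0$. In case (a) we conclude that

$$\max_ih_i\le\frac{\tau}{\tau-c_0}=\frac{2\lambda}{2-\Delta(1-\lambda)}.$$

If $\Delta=2$, only case (a) occurs, and the bound $1$ is attained by $\Sigma_E=0$. From now on $\Delta\ge3$.

### C.2. A forest inequality for general graphs

For a nonnegative function $f$ on the vertices of a forest, the sum of $\min(f_i,f_j)$ over the edges is at most $\sum_if_i-\max_if_i$. We need a version of this for arbitrary graphs. For $x\ge y\ge0$, $\rho\in[0,1)$ and $\gamma\in(0,1/2]$, define

$$\Phi(\rho;x,y)\equiv y-\frac{(\sqrt y-\rho\sqrt x)_+^2}{1-\rho^2},\qquad G_\gamma(\rho;x,y)\equiv\frac{\rho(x^\gamma y^{1-\gamma}+x^{1-\gamma}y^\gamma)-\rho^2(x+y)}{1-\rho^2}.$$

Both are homogeneous of degree one in $(x,y)$. We have $\Phi\ge0$, because $(\sqrt y-\rho\sqrt x)_+\le(1-\rho)\sqrt y$. Also $\Phi=y$ when $\rho^2x\ge y$. Since $G_{1/2}=y-(\sqrt y-\rho\sqrt x)^2/(1-\rho^2)$,

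$$\Phi=G_{1/2}+\frac{(\rho\sqrt x-\sqrt y)_+^2}{1-\rho^2}. \tag{11}$$

Given $f\in[0,\infty)^d$, we label the endpoints of each edge $e=\{i,j\}$ so that $f_i\ge f_j$. The formula for $K_{ii}$ in Lemma 1 gives

$$Q_\gamma(f)\equiv\sum_{i,j}K_{ij}f_i^{1-\gamma}f_j^{\gamma}=\sum_if_i-\sum_em_eG_\gamma(\rho_e;f_i,f_j). \tag{12}$$

**Lemma 2.** *For every $f\in[0,\infty)^d$,*

$$\sum_em_e\Phi(\rho_e;f_i,f_j)\le\sum_if_i-\max_if_i.$$

*Proof.* Let $k$ maximize $f_k$, and put $v=R(e_k+\epsilon\mathbf 1)$ with $\epsilon>0$. By (M1), $v$ has positive entries and $v_j\ge R_{ij}v_i$ for all $i,j$. We use the ground state representation familiar from Hardy inequalities on graphs (see, for example, Keller et al., 2018), which is verified by expanding the squares:

$$Q_{1/2}(f)=\sum_i\frac{[Kv]_i}{v_i}f_i+\sum_eu_{ij}\Big(\sqrt{\frac{v_j}{v_i}f_i}-\sqrt{\frac{v_i}{v_j}f_j}\Big)^2.$$

The terms of the first sum are nonnegative, and the $k$th tends to $f_k$ as $\epsilon\to0$. In the second sum, the expression in parentheses is nondecreasing in $v_j/v_i$, and $v_j/v_i\ge\rho_e$. Its square is therefore at least $(\rho_e\sqrt{f_i}-\sqrt{f_j})_+^2/\rho_e$. Hence

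$$Q_{1/2}(f)\ge f_k+\sum_em_e\frac{(\rho_e\sqrt{f_i}-\sqrt{f_j})_+^2}{1-\rho_e^2}.$$

Substituting (12) and then (11) proves the lemma. ∎

### C.3. An inequality for a single edge

Fix $\gamma\in(0,1/2)$ and define

$$\Psi_\gamma\equiv\sqrt{(n^{2\gamma}-1)(n^{2-2\gamma}-1)}=\sqrt{\Delta^2-(n^\gamma+n^{1-\gamma})^2}.$$

**Lemma 3.** *There are constants $\nu>0$, $B>0$ and $\rho_*\in(n^{-1/2},1)$, depending only on $\Delta$ and $\gamma$, such that $\Delta\nu+B=(\Delta-\Psi_\gamma)/2$ and*

$$S(m,\rho;x,y)\equiv\nu(x+y)+Bm\Phi(\rho;x,y)-mG_\gamma(\rho;x,y)\ge0$$

*for all $m\in[0,1]$, $\rho\in[0,1)$ and $x\ge y\ge0$. Furthermore, $S(m,\rho;1,w)$ is bounded away from zero outside any neighborhood of $(m,\rho,w)=(1,\rho_*,1/n)$.*

*Proof.* By homogeneity, take $x=1$ and $y=w\in[0,1]$.

*Step 1: maximizing over $\rho$.* Let $H(w)=w^\gamma+w^{1-\gamma}$. Then $2\sqrt w\le H(w)\le1+w$, and both inequalities are strict for $0<w<1$. Define

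$$\psi(w)\equiv\sqrt{(1+w)^2-H(w)^2}=\sqrt{(1-w^{2\gamma})(1-w^{2-2\gamma})},\qquad\Gamma(w)\equiv\frac{1+w-\psi(w)}2.$$

For $w>0$, let $\theta_w\ge1$ solve $(\theta_w+1/\theta_w)/2=(1+w)/H(w)$. Then $H(w)/(2\theta_w)=\Gamma(w)$, so (5) gives

$$G_\gamma(\rho;1,w)=\Gamma(w)\Big(1-\frac{(1-\theta_w\rho)^2}{1-\rho^2}\Big)\le\Gamma(w). \tag{13}$$

The inequality $G_\gamma\le\Gamma$ also holds at $w=0$. Set $\rho_*=1/\theta_{1/n}$. The strict bounds on $H(1/n)$ give $n^{-1/2}<\rho_*<1$.

*Step 2: $\Gamma$ is strictly concave.* Write $w=e^{-s}$ with $s>0$, and let $\zeta=1-2\gamma\in(0,1)$. Then $\psi(w)^2=2wF(s)$, where $F(s)=\cosh s-\cosh\zeta s>0$. Differentiating twice gives

$$w^2\psi''(w)=\sqrt{2w}\ \frac{2FF''-(F')^2-F^2}{4F^{3/2}}.$$

The numerator vanishes at $s=0$, and its derivative is $2F(F'''-F')=2F(\zeta-\zeta^3)\sinh\zeta s>0$. Thus $\psi''>0$ on $(0,1)$.

Write the tangent line to $\Gamma$ at $w=1/n$ as $\ell(w)=\nu(1+w)+Bw$. Then $\ell\ge\Gamma$ on $[0,1]$, with equality only at $1/n$. In particular, $\nu=\ell(0)>\Gamma(0)=0$. The functions

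$$\frac{\ell(w)}{1+w}=\nu+\frac{Bw}{1+w}\qquad\text{and}\qquad\frac{\Gamma(w)}{1+w}=\frac12-\frac{\psi(w)}{2(1+w)}$$

have the same derivative at $1/n$. This derivative is positive because $\psi$ is positive and decreasing there, so $B>0$. Finally, $\Delta\nu+B=n\Gamma(1/n)=(\Delta-\Psi_\gamma)/2$.

*Step 3: small correlations.* Let $J(\rho)=G_\gamma(\rho;1,w)-B\Phi(\rho;1,w)$ and $\tilde\rho=\max(\rho,\sqrt w)$. With the convention $G_\gamma(1;1,1)=\Gamma(1)=1$, we claim that

$$J(\rho)\le\max\{0,\ G_\gamma(\tilde\rho;1,w)-Bw\}. \tag{14}$$

If $\rho\ge\sqrt w$, this holds because $\Phi=w$. If $w=1$, it holds because $J(\rho)=(1-B)\,2\rho/(1+\rho)$. In the remaining case, $0<w<1$, and on $[0,\sqrt w]$ equation (11) gives

$$J(\rho)=\frac{\rho P_1-\rho^2P_2}{1-\rho^2},\qquad P_1=H(w)-2B\sqrt w,\qquad P_2=(1-B)(1+w).$$

The derivative $J'(\rho)$ has the sign of $P_1-2\rho P_2/(1+\rho^2)$. This expression is monotone in $\rho$, and at $\rho=\sqrt w$ it equals $H(w)-2\sqrt w>0$. So $J'$ can change sign only from negative to positive, and the maximum of $J$ on $[0,\sqrt w]$ is at an endpoint. Since $J(0)=0$, this proves (14).

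*Step 4: conclusion.* By (14),

$$S(1,\rho;1,w)\ge\min\Big\{\nu,\ \big[\ell(w)-\Gamma(w)\big]+\big[\Gamma(w)-G_\gamma(\tilde\rho;1,w)\big]\Big\},$$

and both brackets are nonnegative. Therefore $S(m,\rho;1,w)=(1-m)\nu(1+w)+mS(1,\rho;1,w)\ge0$.

Suppose that $S(m,\rho;1,w)\to0$ along a sequence. Then $m\to1$ and both brackets tend to zero. The first bracket forces $w\to1/n$. By (13), the second then forces $\tilde\rho\to\rho_*$. Since $\rho_*>n^{-1/2}$, eventually $\tilde\rho=\rho$. Thus the sequence converges to $(1,\rho_*,1/n)$, which proves the last claim. ∎

### C.4. Upper bounds in cases (b) and (c)

**Lemma 4.** *Let $\gamma\in(0,1/2)$, let $B$ be as in Lemma 3, and put $c_\gamma=c_0-\Psi_\gamma/2$. For every $f\in[0,\infty)^d$,*

$$Q_\gamma(f)+c_\gamma\sum_if_i\ge0. \tag{15}$$

*Moreover, for each $\Lambda>0$ there is a constant $M$, depending only on $\Delta$, $\gamma$ and $\Lambda$, such that*

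$$Q_\gamma(f)+c_\gamma\sum_if_i\ge B\max_if_i+\Lambda\sum_if_i^{1-\gamma}-Md. \tag{16}$$

*Proof.* Form a list of quadruples $(m,\rho;x,y)$. It contains $(m_e,\rho_e;f_i,f_j)$ for each edge, and $\Delta-\deg(i)$ copies of $(0,0;f_i,0)$ for each vertex $i$. The list has at most $\Delta d$ members, and each vertex is represented exactly $\Delta$ times. Sum $S$ over the list. Lemma 2, equation (12) and the identity $\Delta\nu+B=1+c_\gamma$ give

$$0\le\sum S\le Q_\gamma(f)+c_\gamma\sum_if_i-B\max_if_i. \tag{17}$$

This proves (15).

For (16), choose $\alpha\in[1-\gamma,1)$ with $\rho_*^2>n^{-\alpha}$, which is possible because $\rho_*^2>1/n$. Then choose $B'$ with $n^\alpha+1<B'<\Delta$, and define

$$V(m,\rho;x,y)\equiv x^\alpha+y^\alpha-B'm\Phi(\rho;x^\alpha,y^\alpha).$$

Lemma 2, applied to the vector with entries $f_i^\alpha$, shows that

$$\sum V\ge(\Delta-B')\sum_if_i^\alpha. \tag{18}$$

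The function $V$ is continuous and is homogeneous of degree $\alpha$ in $(x,y)$. Also $V(1,\rho_*;1,1/n)=n^{-\alpha}(n^\alpha+1-B')<0$. Hence $V\le0$ whenever $(m,\rho,y/x)$ lies in a certain neighborhood of $(1,\rho_*,1/n)$. Outside that neighborhood, $V\le2x^\alpha$, while Lemma 3 gives $S\ge\epsilon x$ for some $\epsilon>0$. Both functions vanish when $x=0$.

Put $\Lambda'=\Lambda/(\Delta-B')$ and $M'=\sup_{x\ge0}(2\Lambda'x^\alpha-\epsilon x)$, which is finite because $\alpha<1$. In all cases $\Lambda'V\le S+M'$. Summing over the list and using (18),

$$\sum S\ge\Lambda\sum_if_i^\alpha-M'\Delta d.$$

Since $f_i^\alpha\ge f_i^{1-\gamma}-1$, combining this with (17) proves (16) with $M=M'\Delta+\Lambda$. ∎

Now take $f_i=g_i^{1/\gamma}$, with $g$ as in Appendix C.1. Multiplying (10) by $f_i^{1-\gamma}$ and summing gives

$$Q_\gamma(f)+\tau\sum_if_i\le c_0\sum_if_i^{1-\gamma}. \tag{19}$$

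*Case (b).* Here $\tau=c_0$. For any $\gamma\in(0,1/2)$, inequalities (15) and (19) and Hölder's inequality give

$$\frac{\Psi_\gamma}2\sum_if_i\le c_0\,d^\gamma\Big(\sum_if_i\Big)^{1-\gamma}.$$

Thus $\max_ig_i\le(\sum_if_i)^\gamma\le2c_0d^\gamma/\Psi_\gamma$. We have $\Psi_\gamma^2\ge2\gamma(n-1)\log n$. For $d\ge8$, the choice $\gamma=1/\log d$ gives $\max_ih_i=O(\sqrt{\log d})$. Smaller $d$ are covered by Theorem 1.

*Case (c).* The right side of (4) equals $2\sqrt{(1+\tau)(n-\tau)}$. As $0<\tau<(n-1)/2$, it lies strictly between $2\sqrt n$ and $\Delta$. The left side decreases strictly from $\Delta$ to $2\sqrt n$ on $[0,1/2]$, so (4) has a unique solution $\gamma\in(0,1/2)$. For this $\gamma$,

$$\Psi_\gamma^2=\Delta^2-4(1+\tau)(n-\tau)=4(c_0-\tau)^2,$$

so $c_\gamma=\tau$. Comparing (19) with (16) for $\Lambda=c_0$ gives $B\max_if_i\le Md$. Therefore $\max_ih_i\le1+(Md/B)^\gamma$.

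### C.5. Lower bounds

Consider the rooted tree in which every non-leaf vertex has degree $\Delta$ and every leaf has depth $L$. It has $d_L=1+\Delta(n^L-1)/(n-1)$ vertices. Use the tree model (6), with $a_i=1/\tau$ at the non-leaf vertices and $a_i=0$ at the leaves. Let the root be the only harmful pollutant. For a general large $d$, take the largest $L$ with $d_L\le d$ and add independent harmless pollutants. This leaves $\mathcal I$ unchanged, and $n^L$ is of order $d$.

Define

$$\sigma\equiv\frac{\tau+1+\Delta\rho u}{u}=\frac{1+\tau}\rho+(n-\tau)\rho,\qquad\mu\equiv u(\sigma-\Delta)=\tau-c_0+\frac{\Delta(1-\rho)}{2(1+\rho)}.$$

Equation (2) says that $h_i=1$ at the leaves and that $u(\sigma h_i-\sum_{j\sim i}h_j)=\tau$ elsewhere, where the sum is over the neighbors of $i$. Define

$$y_0=1,\qquad y_1=\sigma/\Delta,\qquad ny_{t+1}=\sigma y_t-y_{t-1}\quad(t\ge1).$$

This sequence is a spherical function of the regular tree (Figà-Talamanca and Nebbia, 1991). If $\mu\ne0$ and $y_L\ne0$, substitution shows that the solution of (2) at depth $t$ is $\tau/\mu+(1-\tau/\mu)y_t/y_L$. Hence

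$$\mathcal I=\frac\tau\mu+\Big(1-\frac\tau\mu\Big)\frac1{y_L}. \tag{20}$$

In each case below, $nz^2-\sigma z+1$ has roots $z_+>z_->0$, and so

$$y_t=\omega z_+^t+(1-\omega)z_-^t,\qquad\text{where }\ \omega=\frac{nz_+-z_-}{\Delta(z_+-z_-)}\ge\frac n\Delta\ge\frac23.$$

If $\mu>0$, then $\sigma>\Delta$ and $z_+>1$. In that case $nz_-=1/z_+<z_+$, which gives $\omega<1$ and therefore

$$y_L\ge\tfrac23z_+^L. \tag{21}$$

*Case (a).* Here $\mu>0$ for every $\rho$. By (20) and (21), $\mathcal I\to\tau/\mu$ as $L\to\infty$. As $\rho\uparrow1$, this limit tends to $\tau/(\tau-c_0)$, which matches the upper bound.

*Case (b).* For $L\ge5$ take $\rho=1-2/\sqrt L$, so that $0<\mu\le\Delta/\sqrt L$. Since $\sigma=nz_++1/z_+$,

$$n(z_+-1)\ge\sigma-\Delta=\frac{\mu}{u}=\frac{\Delta(1-\rho)^2}{2\rho}.$$

Thus $z_+\ge1+2/L$, and (21) gives $y_L\ge2$. By (20), $\mathcal I\ge\tau/(2\mu)\ge\tau\sqrt L/(2\Delta)$, which is of order $\sqrt{\log d}$.

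*Case (c).* Take $\rho^2=(1+\tau)/(n-\tau)$, which is less than $1$. Then $\sigma=2\sqrt{(1+\tau)(n-\tau)}=n^\gamma+n^{1-\gamma}<\Delta$. It follows that $\mu<0$, $z_+=n^{-\gamma}$ and $z_-=n^{\gamma-1}$. Hence $n^{\gamma L}y_L\to\omega$, and (20) gives

$$n^{-\gamma L}\,\mathcal I\to\frac{1-\tau/\mu}{\omega}>0.$$

So $\mathcal I$ is of order $d^\gamma$. Finally, $\kappa_\Delta(d,\lambda)\ge1$ for every $d$, which covers the finitely many small values of $d$. ∎

## Appendix D: Proofs of Propositions 1 and 2

### Proof of Proposition 1

By (2), $h^{\mathsf T}K(\mathbf 1-h)=(Kh)^{\mathsf T}\Sigma_E(Kh)\ge0$. Equivalently,

$$(h-\tfrac12\mathbf 1)^{\mathsf T}K(h-\tfrac12\mathbf 1)\le T/4,\qquad\text{where }T\equiv\mathbf 1^{\mathsf T}K\mathbf 1.$$

Since $R_{kk}=1$, the Cauchy–Schwarz inequality gives $|h_k-\frac12|\le\sqrt T/2$ for each $k$. The bound on $\mathcal I$ follows from (1).

For sharpness, let $\beta=-e_k$ and $v=(\mathbf 1\mp\sqrt T\,Re_k)/2$. For $d\ge2$ the vector $Re_k$ is not a multiple of $\mathbf 1$, so $v\ne0$. A direct calculation gives $v^{\mathsf T}Kv=v^{\mathsf T}K\mathbf 1$. With $\Sigma_E=tvv^{\mathsf T}$, the solution of (2) is

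$$h=\mathbf 1-\frac{t\,v^{\mathsf T}K\mathbf 1}{1+t\,v^{\mathsf T}Kv}\,v.$$

As $t\to\infty$, we get $\mathcal I=h_k\to1-v_k=(1\pm\sqrt T)/2$. Under Assumption (II), the first equality in (9) gives $[K\mathbf 1]_i\le1$ for each $i$, so $T\le d$. ∎

### Proof of Proposition 2

Let $\xi_1,\dots,\xi_4$ be independent standard normal variables. For small $\phi\ne0$, put

$$X^{(1)}=\frac{4\xi_1+3\xi_2}5,\quad X^{(2)}=\frac{4\xi_1-3\xi_2}5,\quad X^{(3)}=\xi_1\cos\phi+\xi_3\sin\phi,\quad X^{(4)}=\frac{2\xi_1+\xi_3+2\xi_4}3.$$

These have unit variances, positive pairwise correlations and a nonsingular covariance matrix. Let $\beta=-e_4$ and $a_1=a_2=a_3=0$, and fix $a_4=a>0$ with $1/(1+a)\ge\lambda$.

The projection of $X^{(4)}$ on the other three pollutants is $(2\xi_1+\xi_3)/3$, and the residual variance is $4/9$. Since $\xi_1=\frac58(X^{(1)}+X^{(2)})$ and $\xi_3=(X^{(3)}-\xi_1\cos\phi)/\sin\phi$, the coefficients of this projection sum to

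$$U(\phi)=\frac56+\frac{1-\frac54\cos\phi}{3\sin\phi}.$$

In the regression on the proxies, $W^{(4)}$ has coefficient $-(4/9)/(4/9+a)$. The other three coefficients are those of the projection multiplied by $-a/(4/9+a)$. Therefore

$$\mathcal I=\frac{4/9+aU(\phi)}{4/9+a}.$$

This tends to $-\infty$ as $\phi\downarrow0$ and to $+\infty$ as $\phi\uparrow0$.

For $d>4$, fix $\phi$ and add harmless, perfectly measured pollutants whose correlations with all other pollutants equal $\epsilon>0$. For small $\epsilon$ the correlation matrix is positive definite, and $\mathcal I$ tends to the value above as $\epsilon\to0$. ∎
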